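# How large can the power in the jump method be? Limits for well separated clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jump method of Sugar and James estimates the number of clusters by raising the k-means distortion curve to a power $-Y$ and locating its largest increment. Its guarantee covers only powers that shrink as more candidate numbers of clusters are tried, yet the recommended power in $p$ dimensions is $p/2$. We ask how far the guarantee extends for the population curve of a well separated, equally weighted mixture of translates of one distribution, with arbitrarily many candidates. For standardized Gaussian clusters in sufficiently high dimension, the largest valid power is exactly $p/2$. For correlated Gaussian clusters under squared error, half the effective rank is valid once that rank is sufficiently large. For independent coordinates with any fixed non-Gaussian density of finite variance, $p/2$ fails in high dimension. A rate distortion formula then gives an upper limit, which is asymptotically exact for three or more log-concave clusters. Over all standardized log-concave clusters, the best power has order $p/\log p$, and exponential coordinates attain this order. The proofs rest on dimension-free bounds for the value of one additional center.

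## 1 Introduction

Many rules for choosing the number of clusters examine how the within-cluster error falls as centers are added. Examples include those of Hartigan (1975), Krzanowski and Lai (1985) and Tibshirani *et al.* (2001). The jump method of Sugar and James (2003) is motivated by rate distortion theory and has three steps:

1. Find the minimum distortion $d_K$ with $K$ centers, for $1\le K\le K_{max}$.
2. Choose $Y>0$ and form the jumps $J_K=d_K^{-Y}-d_{K-1}^{-Y}$, where $d_0^{-Y}=0$.
3. Report the $K$ with the largest jump.

Their Theorem 3 and Corollary 1 show that, for sufficiently separated clusters, the answer is correct if

$$Y<\left[\log_2(2\pi eK_{max}^2)-2H^*\right]^{-1}.\tag{1}$$

Here $H^*$ is the smallest entropy, in bits, of a standardized coordinate. The right side is at most $1/(2\log_2K_{max})$, or about $0.15$ when $K_{max}=10$, whatever the dimension. On the basis of a Gaussian approximation they recommend the much larger value $p/2$. They suggest lowering it for non-Gaussian clusters and using an "effective" dimension for correlated ones, and they leave both choices open. Later work has handled the power empirically. Lithio and Maitra (2018) use an average dimension for incomplete records, and Berry and Maitra (2019) scan a range of powers.

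The obstacle is that Shannon's theorems describe the height of the distortion curve, whereas the method depends on its increments. For a standard Gaussian, the converse theorem gives $d_K^{-p/2}\le K$. The jumps therefore average at most one, but every jump after the first must be below one. Increments of quantization errors have been studied by Graf *et al.* (2012) and Zhu (2017). Their estimates concern the order in $K$, with constants depending on the distribution and dimension, so they do not decide this comparison.

In this paper we give guarantees for large powers, together with examples showing where such guarantees must stop. Section 2 defines the largest valid power and lists the results we borrow. Section 3 bounds the increments of the distortion curve. Section 4 treats Gaussian clusters and the effective dimension, and Section 5 treats non-Gaussian clusters. Section 6 describes what remains open. All proofs are in the appendix.

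## 2 Distortion and valid powers

### 2.1 Definitions

Throughout, $\mathbf X$ has a distribution $\mu$ on $\mathbb R^p$ with a density, mean zero and finite covariance $\Gamma$. Logarithms are natural unless marked otherwise. Rescaling does not affect the method, so we take the largest eigenvalue of $\Gamma$ to be one. Then $r=\operatorname{tr}\Gamma$ is the *effective rank*, the ratio of the trace to the largest eigenvalue. Put

$$D_K=\min_{\mathbf c_1,\dots,\mathbf c_K}E\min_i|\mathbf X-\mathbf c_i|^2,\qquad d_K=\frac{D_K}{r},\qquad g_K=r-D_K.$$

Thus $d_1=1$, and $g_K$ is the variance explained by $K$ centers. The Mahalanobis distortion of Sugar and James corresponds to the *standardized* case $\Gamma=I$, $r=p$.

Consider equally weighted mixtures of $G$ translates of $\mu$ whose means are at least $\Delta$ apart. We call $Y>0$ *valid* for $G$ clusters if, for every $K_{max}\ge G$, the population curve of every such mixture has its unique largest jump at $G$ once $\Delta$ is large enough. The required $\Delta$ may depend on $\mu$, $G$, $Y$ and $K_{max}$. For $G=1$, validity simply means that $J_K<1$ for all $K\ge2$.

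Let $Y_G(\mu)$ be the supremum of the valid powers, or zero if there are none. Every positive power below it is valid (Lemma 1). Hence $Y_G$ is the best possible replacement for the right side of (1) that does not involve $K_{max}$.

### 2.2 Results from the literature

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The letters $c,C$ denote positive absolute constants.

**(I)** Optimal centers exist, their cells have positive probability, and each center is the mean of its cell. If $\mu$ has a finite third moment, then $D_K=O(K^{-2/p})$ (Graf and Luschgy, 2000).

**(II)** For a scalar $X$ with finite variance, let $R(D)=\inf\{I(X;\hat X):E(X-\hat X)^2\le D\}$. Suppose $\mathbf X$ consists of $p$ independent copies of $X$, with variance one. Then $\log K\ge pR(d_K)$. Given $D,\varepsilon>0$, for all large $p$ some $K\le e^{p(R(D)+\varepsilon)}$ has $d_K\le D+\varepsilon$. The Shannon lower bound is $R(D)\ge h-\frac12\log(2\pi eD)$, where $h$ is differential entropy. For an $n$-dimensional vector with entropy $h$, it gives $D_K\ge ne^{2h/n}K^{-2/n}/(2\pi e)$ (Berger, 1971).

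**(III)** Let $A$ be a concave function and $S(t)=P(A(\mathbf X)\ge t)$. If $\mu$ is log-concave, then $\log S$ is concave (Prékopa, 1973). If $\mu$ is Gaussian, then $\Phi^{-1}(S)$ is concave (Ehrhard, 1983).

**(IV)** The function $m(z)=\phi(z)/P(Z>z)$ has derivative $m(z)(m(z)-z)$, which is increasing and lies in $(0,1)$ (Sampford, 1953).

**(V)** Let $\mathbf U$ be standardized and log-concave in $\mathbb R^n$. Its density is at most $C^n$, by the slicing theorem of Klartag and Lehec (2025). Also, for every seminorm,

$$(E\|\mathbf U\|^2)^{1/2}\le C\sqrt{\log(2n)}\,E\|\mathbf Z\|,\qquad\mathbf Z\sim N(0,I).$$

This is Theorem 1 of Eldan and Lehec (2014), combined with Borell's comparison of moments and the bound $2\sqrt2$ on their third moment parameter from the preprint of Letwin (2026). We use (V) only for Theorem 5(a).

## 3 The increments of the distortion curve

We begin by bounding the value of the $K$th center, $\delta_K=D_{K-1}-D_K$.

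**Theorem 1** *In every dimension and for every $K\ge2$:*

*(a) $\delta_K\le g_K/(K-1)$.*

*(b) If $\mu$ is log-concave, then $\delta_K\le 3g_K/(K\log K)$.*

*(c) If $\mu$ is Gaussian, then $\delta_K\le2e^{-g_K/2}$.*

The proof is in Appendix A.1. Part (a) just averages the merging formula of Ward (1963). For (b) and (c) we delete a center, a standard move in quantization theory. The advantage of one center over its best competitor is a concave function of the observation. The mean of its positive part is the cost of deletion, and the mean of its negative part can be computed exactly. Result (III) compares the two.

Theorem 1 reduces the choice of power to a question about the height of the curve. Define

$$T(\mu)=\inf_{K\ge2}\frac{\log K}{\log(1/d_K)},$$

the largest power for which $d_K^{-Y}\le K$ for all $K$.

**Theorem 2** *For every $G\ge1$,*

$$\Big(1-\frac1{eG}\Big)T-1\;\le\;Y_G\;\le\;\inf_{K\ge2}\frac{\log(GK)}{\log(1/d_K)}.\tag{2}$$

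*In particular $Y_1\le T$. If $\mu$ is log-concave and $G\ge3$, then $Y_G\ge T-1$.*

The proof is in Appendix A.2. It also shows what failure looks like. If $d_K^{-Y}>GK$, then with $K_{max}=GK$ the method overestimates $G$ at *all* sufficiently large separations.

## 4 The largest power for Gaussian clusters

Theorem 2 loses a constant factor when $G=1$, the case needed to test for the presence of clustering. For Gaussians of large effective rank we can reach the power $r/2$ itself.

**Theorem 3** *There is an absolute constant $r_0$ such that the following hold for Gaussian $\mu$.*

*(a) If $r\ge r_0$, or if $G>1500$, then $Y=r/2$ is valid. In all cases $T\ge r/2$, so $Y_G\ge r/2-1$ whenever $G\ge3$.*

*(b) $Y_G\le p/2$ for all $G$, and $Y_1\le y_0r$, where $y_0=\frac\pi2\log2\approx1.089$.*

*(c) There is a sequence of covariances with $r\to\infty$ and $Y_1/r\to y_0$.*

**Corollary 1** *For standardized Gaussian clusters with $p\ge r_0$, and for every $G$, the valid powers are exactly $0<Y\le p/2$. In particular,*

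$$d_K^{-p/2}-d_{K-1}^{-p/2}<1\quad\text{for all }K\ge2.$$

The proof is in Appendix A.3. The corollary is a term by term version of Shannon's bound $d_K^{-p/2}\le K$. It shows that in high dimension the recommended power is valid and cannot be increased. Sugar and James remark that for Gaussian mixtures the bound (1) may be replaced by infinity. Part (b) shows that this is not possible in any fixed dimension.

Theorem 3 also identifies the effective dimension. For every Gaussian with $r\ge r_0$,

$$\tfrac12\,r\le Y_1\le y_0\,r,$$

and neither constant can be improved. The trace and largest eigenvalue therefore determine $Y_1$ to within a factor of $2.18$.

## 5 The largest power for non-Gaussian clusters

### 5.1 Independent coordinates

Let $\nu$ have a density on $\mathbb R$, mean zero, variance one and rate distortion function $R$. Define

$$\theta(\nu)=\inf_{0<D<1}\frac{R(D)}{\log(1/D)}.$$

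**Theorem 4** *Let $\mu=\nu^{\otimes p}$, with $\nu$ and $G$ fixed. Then*

$$\Big(1-\frac1{eG}\Big)\theta\le\liminf_{p\to\infty}\frac{Y_G}{p}\le\limsup_{p\to\infty}\frac{Y_G}{p}\le\theta.$$

*If $\nu$ is log-concave and $G\ge3$, then $Y_G/p\to\theta$. Moreover, $\theta<1/2$ unless $\nu$ is Gaussian. If $\nu$ has finite entropy, then $\theta>0$ exactly when $\nu$ has sub-Gaussian tails.*

The proof is in Appendix A.4. Thus $p/2$ eventually fails for every non-Gaussian $\nu$. Without sub-Gaussian tails, every fixed multiple of $p$ eventually fails.

### 5.2 Log-concave clusters

We next allow arbitrary dependence between coordinates.

**Theorem 5** *(a) For every log-concave $\mu$ and every $G$, we have $Y_G\ge c\,r/\log(2r)-1$.*

*(b) If the coordinates are independent centered standard exponentials, then for each fixed $G$,*

$$Y_G=(1+o(1))\frac p{\log p}\quad\text{as }p\to\infty.$$

The proof is in Appendix A.5. Hence the best power valid for all standardized log-concave clusters has order $p/\log p$.

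The obstruction in (b) is explicit. Group the observations by which coordinate is largest, and let $h_p=\sum_{j\le p}1/j$. In group $i$ the $i$th coordinate has mean $h_p-1$. By symmetry the coordinate sum has mean zero in every group, so each other coordinate has mean $-(h_p-1)/(p-1)$. Therefore

$$d_p\le1-\frac{(h_p-1)^2}{p-1}.\tag{3}$$

Already for $p=8$ this gives $d_8^{-4}>8.9$. With $Y=p/2$ and $K_{max}=8$, the method thus reports clustering in a single eight-dimensional exponential cluster. Sugar and James simulated exponential clusters in two dimensions.

## 6 Discussion

Our results concern population curves and large separations. They do not account for sampling error or for imperfect optimization by the k-means algorithm.

Three questions remain. First, we have not evaluated $r_0$, and our argument would give a large value. We do not know whether Corollary 1 holds in every dimension. Second, the limit in Theorem 4 may equal $\theta$ for all $\nu$ and $G$, but we have proved this only for log-concave $\nu$ and $G\ge3$. Third, Theorem 5 determines the worst log-concave case only up to a constant factor. It is natural to ask whether exponential coordinates also give the worst leading constant.

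## A Proofs of the theorems

When $K\ge2$ is fixed, we drop the subscript from $d,g,\delta$. Let $\mathbf c_i$ be optimal centers, $W$ the index of the cell containing $\mathbf X$, and $w_i=P(W=i)$. Then

$$\sum_iw_i\mathbf c_i=0,\qquad\sum_iw_i|\mathbf c_i|^2=g,\qquad H:=\sum_iw_i\log(1/w_i)\le\log K.$$

We use one standard consequence of the variational formula for relative entropy. Suppose $Ee^{\langle\mathbf t,\mathbf V\rangle}\le e^{B|\mathbf t|^2/4}$ for all $\mathbf t$. A distribution with divergence $\kappa$ from that of $\mathbf V$ then has a mean of squared length at most $B\kappa$. In particular,

$$|E(\mathbf V\mid W=i)|^2\le B\log(1/w_i),\qquad E|E(\mathbf V\mid W)|^2\le B\log K.\tag{4}$$

For Gaussian $\mathbf X$ we may take $B=2$.

### A.1 Proof of Theorem 1

**Part (a).** Merging cells $i$ and $j$ costs $w_iw_j|\mathbf c_i-\mathbf c_j|^2/(w_i+w_j)$. Hence

$$\delta(w_i+w_j)\le w_iw_j|\mathbf c_i-\mathbf c_j|^2.$$

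Summing over $i<j$ gives $\delta(K-1)\le g$. Summing only over $j\ne i$ gives

$$\delta\le w_i(g+|\mathbf c_i|^2).\tag{5}$$

**Part (b).** Fix $i$ and set

$$A(\mathbf x)=\min_{j\ne i}|\mathbf x-\mathbf c_j|^2-|\mathbf x-\mathbf c_i|^2,\qquad S(t)=P(A(\mathbf X)\ge t).$$

The function $A$ is a minimum of affine functions, so it is concave. Deleting $\mathbf c_i$ costs $EA^+$, while $A^-(\mathbf x)=|\mathbf x-\mathbf c_i|^2-\min_j|\mathbf x-\mathbf c_j|^2$. Thus

$$\delta\le EA^+,\qquad EA^-=g+|\mathbf c_i|^2.\tag{6}$$

We have $S(0)=P(A>0)=w_i$, and $0<S<1$ near zero. By (III), $\log S$ has a supporting line at zero. Its slope is negative because $S(-\infty)=1$. So for some $\lambda>0$,

$$S(t)\le w_ie^{-\lambda t}\ \text{ for all real }t,\qquad\text{and hence}\quad\delta\le w_i/\lambda.\tag{7}$$

The same bound gives

$$EA^-\ge\int_0^\infty(1-w_ie^{\lambda t})^+dt=\frac{\log(1/w_i)-1+w_i}{\lambda}.$$

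Eliminating $\lambda$,

$$\delta\,[\log(1/w_i)-1+w_i]\le w_i(g+|\mathbf c_i|^2).\tag{8}$$

Since $\sum_i\log(1/w_i)\ge K\log K$, summing yields $\delta(K\log K-K+1)\le2g$. Adding $\delta(K-1)\le g$ proves (b).

**Part (c).** Choose $z$ with $P(Z>z)=w_i$. Write $m=m(z)$ and $s=m-z$, so that

$$E(Z-z)^+=w_is,\qquad E(Z-z)^-=\psi(z):=\phi(z)+z\Phi(z).$$

A supporting line for $\Phi^{-1}(S)$ gives $S(t)\le P(Z\ge z+bt)$ for all $t$, with some $b>0$. Hence $EA^+\le w_is/b$ and $EA^-\ge\psi(z)/b$. By (5) and (6),

$$\delta\max\Big\{\frac1{w_i},\frac{\psi(z)}{w_is}\Big\}\le g+|\mathbf c_i|^2.\tag{9}$$

We claim that the maximum is at least $m^2e^{m^2/2}$. Put

$$q=w_ime^{m^2/2}=e^{(m^2-z^2)/2}/\sqrt{2\pi}.$$

The claim says that $mq\le1$ or $\psi(z)\ge msq$.

If $m\le1$, then $q<0.66$ and the claim holds. If $m>1$, then (IV) gives $z>m-1/m>0$, so

$$q\le\bar q(m):=e^{1-1/(2m^2)}/\sqrt{2\pi}<1.1.$$

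The functions $m$, $ms$ and $\psi$ all increase with $z$, and $\bar q$ increases with $m$. Three ranges remain.

- For $z\le0.64$, we have $m<1.25$, so $mq\le1.25\,\bar q(1.25)<0.99$.
- For $0.64\le z\le1.1$, we have $m<1.61$, $ms<0.83$ and $q<0.9$. So $msq<0.75<0.79<\psi(0.64)\le\psi(z)$.
- For $z\ge1.1$, we have $\psi(z)\ge z\ge1.1>msq$.

This proves the claim.

The projection of $\mathbf X$ on any unit vector is normal with variance at most one. Among events of probability $w_i$, its upper tail has the largest conditional mean. Hence $|\mathbf c_i|\le m$, and (9) gives

$$\delta|\mathbf c_i|^2e^{|\mathbf c_i|^2/2}\le g+|\mathbf c_i|^2.$$

Average with weights $w_i$. Since $ue^{u/2}$ is convex for $u\ge0$, we obtain $\delta ge^{g/2}\le2g$, which proves (c). ∎

For later use, $q<1.1$ also implies

$$1.1/w_i\ge|\mathbf c_i|e^{|\mathbf c_i|^2/2}.\tag{10}$$

### A.2 Proof of Theorem 2

We first pass from mixtures to a single cluster. For $K\ge2$ define

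$$J_{K,G}=d_K^{-Y}-\Big(d_K+\frac{\delta_K}{rG}\Big)^{-Y}.$$

By monotonicity and convexity,

$$J_{K,G}\le J_K,\qquad J_{K,G}\le\frac{Y\delta_K}{rG}\,d_K^{-Y-1}.\tag{11}$$

**Lemma 1** *If $J_{K,G}<1$ for all $K\ge2$, then $Y$ is valid. If $Y$ is valid, then so is every smaller positive power, and $d_K^{-Y}\le GK$ for all $K$.*

**Proof.** We show that, as $\Delta\to\infty$, the mixture's error divided by $r$ tends to infinity for $K<G$, and for $K\ge G$ tends to

$$e_K=\min\Big\{\frac1G\sum_jd_{K_j}:K_j\ge1,\ \sum_jK_j=K\Big\}.$$

The convergence is uniform in the positions of the means.

The upper bound follows by fitting each component separately. For the lower bound, assign to each component the centers at distance less than $\Delta/2$ from its mean. Translate that mean to zero and put $\rho=\Delta/8$. Points of the ball $|\mathbf x|\le\rho$ are at least $3\rho$ from every other center. A component with no assigned center therefore has error at least $9\rho^2P(|\mathbf X|\le\rho)$, which diverges.

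If it has $k\ge1$ assigned centers, project them onto the ball. For $\mathbf x$ in the ball, the nearest projected center is no farther away than any original center. For $\mathbf x$ outside, it is within $2|\mathbf x|$. The component's error is thus at least $D_k-4E(|\mathbf X|^2;|\mathbf X|>\rho)$. This proves the convergence.

The limiting jumps are therefore $0$ for $K<G$, then $1$ at $K=G$, and $e_K^{-Y}-e_{K-1}^{-Y}$ for $K>G$.

For $K>G$, let $k\ge2$ be the largest part of an allocation attaining $e_K$. Then $e_K\ge d_k$ and $e_{K-1}\le e_K+\delta_k/(rG)$. Since $x^{-Y}-(x+a)^{-Y}$ decreases in $x$ for $a>0$, the limiting jump is at most $J_{k,G}$. This proves the first assertion.

If $Y$ is valid, all limiting jumps are at most one. Those beyond $G$ are zero or strictly increasing in $Y$, because $e_K\le e_{K-1}\le1$. So smaller powers are valid. Finally, summing the jumps gives $d_K^{-Y}\le e_{GK}^{-Y}\le GK$. ∎

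**Proof of Theorem 2.** Lemma 1 gives the upper bound. For the lower bounds we may assume $T>1$. Put $t=\log K$ and $\alpha=(Y+1)/T$. The definition of $T$ gives

$$d^{-Y-1}\le e^{\alpha t},\qquad g/r\le\log(1/d)\le t/T.$$

For $\alpha<1$, equation (11) and Theorem 1(a) yield

$$J_{K,G}<\frac{\alpha te^{\alpha t}}{G(e^t-1)}\le\frac{\alpha(1+t)e^{-(1-\alpha)t}}G\le\frac{\alpha e^{-\alpha}}{G(1-\alpha)}\le\frac1{eG(1-\alpha)}.\tag{12}$$

The last expression is at most one when $\alpha\le1-1/(eG)$. If $\mu$ is log-concave and $\alpha\le1$, Theorem 1(b) gives instead $J_{K,G}<3\alpha K^{\alpha-1}/G\le3/G$. ∎

### A.3 Proof of Theorem 3

Let $\mu$ be Gaussian, with $\Gamma=\operatorname{diag}(\sigma_j^2)$, and put $F=d^{-r/2}$. We need two lemmas. The first shows that Shannon's converse has room to spare. For a fixed source and rate, the logarithmic excess is known from Zhang *et al.* (1997) and Kostina and Verdú (2012). We need a statement that is uniform over rates and covariances.

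**Lemma 2** *We always have $F\le e^H$. Along any sequence with $g^2/r\to\infty$, we have $Fe^{-H}\to0$.*

**Proof.** Let $\mathbf U=\Gamma^{-1/2}\mathbf X$, with density $\phi_p$. Put $\mathbf a_i=E(\mathbf U\mid W=i)$ and $\kappa_j=\sum_iw_ia_{ij}^2\in[0,1)$. Then $\sum_j\sigma_j^2\kappa_j=g$.

Let $f_i$ be the normal density with mean $\mathbf a_i$ and covariance $\operatorname{diag}(1-\kappa_j)$, and set $Q_i=\log[\phi_p/(w_if_i)]$. Since $E(U_j-a_{Wj})^2=1-\kappa_j$,

$$EQ_W(\mathbf U)=H+\tfrac12\sum_j\log(1-\kappa_j)\le H+\tfrac12\sum_j\sigma_j^2\log(1-\kappa_j)\le H-\log F.\tag{13}$$

The last step is Jensen's inequality. Given $W=i$, the density of $\mathbf U$ on its cell is $e^{Q_i}f_i$. So $E(Q_i\mid W=i)$ is a relative entropy and is nonnegative. This proves $F\le e^H$.

Under $f_i$, the variable $Q_i$ has the form $\text{constant}+\sum_j(\kappa_jZ_j^2/2+v_jZ_j)$, with independent standard normals $Z_j$. Its characteristic function has modulus at most

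$$\prod_j(1+\kappa_j^2t^2)^{-1/4}\le(1+t^2)^{-n/4},\qquad n=\sum_j\kappa_j^2\ge\sum_j\sigma_j^2\kappa_j^2\ge g^2/r.$$

For $n>2$, its density is therefore bounded by $b_n=(2\pi)^{-1}\int(1+t^2)^{-n/4}dt$, and $b_n\to0$ as $n\to\infty$.

Changing measure gives $P(Q_i\le y\mid W=i)\le b_ne^y$ for all $y$. Hence $E(Q_i\mid W=i)\ge\log(1/b_n)-1$. By (13), $Fe^{-H}\le eb_n$. ∎

**Lemma 3** *We have $\delta\le3000\,d\,e^{-H}$.*

**Proof.** Theorem 1(b) and (4) give

$$\delta\le6/K.\tag{14}$$

This suffices if $d\ge1/2$. Suppose $d<1/2$, so that $H>r/3$ by Lemma 2.

Put $v_i=E(|\mathbf X-\mathbf c_i|^2\mid W=i)/r$, whose weighted mean is $d$. By averaging, some cell satisfies $\log(1/w_i)-v_i/d\ge H-1$. For this cell write $w,v,\mathbf c$ and $\ell=\log(1/w)$. Then

$$wv\le e^{1-H}ve^{-v/d}\le de^{-H},\qquad r<3\ell+3.$$

It remains to prove $\delta\le3000wv$.

By (4), $g+|\mathbf c|^2\le r+2\ell\le5\ell+3$. Equations (5) and (8) now give

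$$\delta\le\frac{w(5\ell+3)}{\max(1,\ell-1)}\le13w.$$

This suffices if $v\ge1/225$.

Suppose $v<1/225$, and put $\rho^2=2rv$. Markov's inequality within the cell gives $P(|\mathbf X-\mathbf c|\le\rho)\ge w/2$. We enlarge this ball. Let $f$ be the density of $\mathbf X$, and write $\mathbf c=(\gamma_1,\dots,\gamma_p)$. Averaging $f(\mathbf c+\mathbf y)$ over sign changes of the coordinates of $\mathbf y$ gives

$$\bar f(\mathbf y)=f(\mathbf c)\prod_j\cosh(\gamma_jy_j/\sigma_j^2)\,e^{-y_j^2/(2\sigma_j^2)}.$$

This averaging preserves integrals over balls centered at $\mathbf y=0$.

Let $M$ be diagonal with entries $(1+224\sigma_j^2)^{1/2}\in[1,15]$. Concavity of the logarithm gives $\det M\ge15^r$. For $|\mathbf y|\le\rho$,

$$\bar f(M\mathbf y)\ge e^{-112|\mathbf y|^2}\bar f(\mathbf y)\ge e^{-r}\bar f(\mathbf y).$$

Since $r\ge1$ and $15>2e^2$, a change of variables yields

$$P(|\mathbf X-\mathbf c|\le15\rho)\ge(15/e)^rw/2\ge e^rw.$$

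On this larger ball, $A\ge-225\rho^2=-450rv$. By (7), $e^rw\le we^{450\lambda rv}$. Hence $\delta\le w/\lambda\le450wv$. ∎

**Proof of (a).** Lemma 2 gives $F\le K$, so $T\ge r/2$. Take $Y=r/2$. By (11) and Lemma 3,

$$J_{K,G}\le\frac{F\delta}{2Gd}\le\frac{1500}G\,Fe^{-H}.\tag{15}$$

This settles $G>1500$.

For large $r$ it suffices to prove $J_K<1$ for all $K\ge2$. If no $r_0$ exists, there is a sequence of Gaussians and integers $K\ge2$ with $r\to\infty$ and $J_K\ge1$. After passing to a subsequence, one of three cases holds.

*Case 1: $g^2/r\to\infty$.* Lemma 2 and (15), with $G=1$, give $J_K\to0$.

*Case 2: $g^2/r$ is bounded and $g\to\infty$.* Here $d\to1$ and $\log F=g/2+O(g^2/r)$. So (14) and (15) give $J_K=O(e^{g/2}/K)$. For any fixed $a>0$, (10) and Jensen's inequality give

$$1.1K\ge\sum_iw_i|\mathbf c_i|e^{|\mathbf c_i|^2/2}\ge a\big(e^{g/2}-e^{a^2/2}\big).$$

As $a$ is arbitrary, $Ke^{-g/2}\to\infty$. Again $J_K\to0$.

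*Case 3: $g\to g_0<\infty$.* Put $x=e^{-g_0/2}$. Then $d\to1$ and $F\to1/x$. Also

$$J_K=F\big[1-(1+\delta/(rd))^{-r/2}\big]\le F\big[1-e^{-\delta/(2d)}\big].$$

Theorem 1(c) gives $\limsup J_K\le(1-e^{-x})/x<1$.

Each case is a contradiction.

**Proof of (b).** Letting $K\to\infty$ in (2) and using (I) gives $Y_G\le p/2$. Splitting by the sign of a leading principal component gives $g_2\ge2/\pi$. So $\log(1/d_2)\ge2/(\pi r)$, and (2) gives $Y_1\le y_0r$.

**Proof of (c).** Let $\Gamma$ have one eigenvalue $1$ and $n^2$ eigenvalues $1/n$, so that $r=n+1$. Take $Y=yr$ with $0<y<y_0$ fixed. Applying (4) and (II) to the small coordinates gives

$$g_K\le1+\frac2n\log K,\qquad d_K\ge\frac nrK^{-2/n^2}.$$

Thus $d_K^{-Y-1}\le(e^y+o(1))K^{O(1/n)}$, uniformly in $K$. By (11) and Theorem 1(a),

$$\sup_{K\ge5}J_K\le ye^y/4+o(1),\qquad ye^y/4<0.81.$$

Two cells explain at most $2/\pi$ of the variance of the first coordinate, and $O(1/n)$ of the rest. So $g_2\to2/\pi$ and $J_2\to e^{2y/\pi}-1<1$. Finally,

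$$J_3+J_4\le e^y-e^{2y/\pi}+o(1),\qquad e^y-e^{2y/\pi}<2^{\pi/2}-2<0.98.$$

Hence $yr$ is valid for $G=1$ and large $n$. With (b), this proves (c). ∎

### A.4 Proof of Theorem 4

By (II), $\log K\ge pR(d_K)\ge p\theta\log(1/d_K)$. Thus $T\ge p\theta$, and Theorem 2 gives both lower bounds. For $0<D<D+\varepsilon<1$ and large $p$, (II) and (2) give

$$Y_G\le\frac{\log G+p(R(D)+\varepsilon)}{\log(1/(D+\varepsilon))}.$$

Divide by $p$, let $p\to\infty$ and then $\varepsilon\to0$, and take the infimum over $D$.

Next let $X\sim\nu$ be independent of $Z$. The reconstruction $(X+Z)/2$ has error $1/2$. By the maximum entropy property, its mutual information with $X$ is less than $\frac12\log2$ unless $X+Z$ is Gaussian. Characteristic functions show that this requires $X$ to be Gaussian. In all other cases $\theta<1/2$.

If $\nu$ is sub-Gaussian, the inequality preceding (4) gives $E[E(X\mid\hat X)^2]\le B\,I(X;\hat X)$. Hence $R(D)\ge(1-D)/B$. This bounds $R(D)/\log(1/D)$ away from zero on every interval $[D_0,1)$ with $D_0>0$. When the entropy is finite, the Shannon lower bound does the same near zero. So $\theta>0$.

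Conversely, suppose $\theta>0$. Let $t>0$ and $w=P(X>t)>0$. Reconstruct $X$ by its conditional mean given the indicator of $X>t$. The error $D$ satisfies $1-D\ge wt^2$, and the mutual information is at most $w\log(e/w)$. Thus $\theta wt^2\le w\log(e/w)$, or $w\le e^{1-\theta t^2}$. The lower tail is handled in the same way. ∎

### A.5 Proof of Theorem 5

**Lemma 4** *If $\mathbf U$ is standardized and log-concave in $\mathbb R^n$, and $W$ takes $K\ge2$ values, then $E|E(\mathbf U\mid W)|^2\le C\log(2n)\log K$.*

**Proof.** Let $\mathbf a_i=E(\mathbf U\mid W=i)$, and let $V=E|\mathbf a_W|^2$, which we may assume positive. Define the seminorm $\|\mathbf x\|=\max_{\mathbf a_i\ne0}|\langle\mathbf x,\mathbf a_i\rangle|/|\mathbf a_i|$. Then

$$V=E\langle\mathbf U,\mathbf a_W\rangle\le\sqrt V\,(E\|\mathbf U\|^2)^{1/2}.$$

Apply (V) and $E\|\mathbf Z\|\le\sqrt{2\log(2K)}$. ∎

**Proof of (a).** Put $L=\log(2r)$. For $j\ge0$, let block $j$ consist of the principal components with variances in $(2^{-j-1},2^{-j}]$. It has at most $2^{j+1}r$ coordinates, and its marginal distribution is log-concave. By Lemma 4, the optimal partition explains at most $C2^{-j}(j+2)L\log K$ of its variance.

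The blocks $j\ge k$ therefore contribute at most $2^{-k/2}xr$ to $g$, where $x=C_1L(\log K)/r$ and $C_1\ge1$ is absolute. We claim that $\log(1/d)\le Cx$.

If $x\le1/2$, taking $k=0$ gives $d\ge1-x$, which proves the claim. Otherwise take the least $k$ with $2^{k/2}\ge4x$, so that $2^k<32x^2$. If the blocks $j\ge k$ have total variance at least $r/2$, then $d\ge1/4$, which again suffices.

If they do not, there are $n>r/2$ principal components with variance above $2^{-k}$. The density bound in (V) and the Shannon lower bound, applied to their marginal, give

$$D_K\ge c\,n2^{-k}K^{-2/n}.$$

Hence $\log(1/d)\le C+2\log x+4(\log K)/r$, which is at most a constant multiple of $x$.

The claim gives $T\ge cr/L$, and Theorem 2 completes the proof.

**Proof of (b).** Equations (2) and (3) give

$$Y_G\le\frac{(p-1)\log(Gp)}{(h_p-1)^2}=(1+o(1))\frac p{\log p}.$$

For the reverse inequality, put $x=(\log K)/p$. We first show that, uniformly in $K\ge2$,

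$$\log(1/d_K)\le(1+o(1))\,x\log p.\tag{16}$$

A standard exponential has entropy one, so (II) gives $\log(1/d_K)\le\log(2\pi/e)+2x<1+2x$. This proves (16) when $x\ge1/\log p$.

Suppose $x<1/\log p$ and set $b=\log(1/x)$. Then $\log\log p\le b\le1+\log p$. For a standard exponential $\xi$, let $V=\min(\xi,b)$ and $\Lambda(t)=\log Ee^{t(V-EV)}$.

For $t\le1/2$, the tilted variance $\Lambda''(t)$ is at most the tilted second moment. That moment increases with $t$, so it is at most $E(\xi^2e^{\xi/2})=16$. Thus $\Lambda(t)\le8t^2$. For $t>1/2$, direct integration gives

$$\Lambda(t)\le(t-1)^+b+\log(b+1)\le t^2[b/4+4\log(b+1)].$$

So (4) applies to the vector of centered truncated coordinates, with $B=b+16\log(b+1)+32$.

The centered remainder has mean squared length at most $2pe^{-b}=2\log K$. The triangle inequality in $L^2$ now gives

$$g_K\le(\sqrt B+\sqrt2)^2\log K=(1+o(1))\,pxb.$$

Since $xb=x\log(1/x)\to0$ uniformly in this range, (16) follows. Hence $T\ge(1-o(1))p/\log p$.

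Finally, fix $0<\beta<\alpha<1$ and take $Y=\beta p/\log p$. For large $p$ we have $(Y+1)/T\le\alpha$. The first inequality in (12), with $G=1$, then gives $J_K<1$ for all $K>K_0$, where $K_0$ depends only on $\alpha$.

For $2\le K\le K_0$, the centers span at most $K_0$ dimensions, so $g_K\le K_0$. Therefore $J_K\le(1-K_0/p)^{-Y}-1\to0$. By (11) and Lemma 1, $Y$ is valid for every $G$ once $p$ is large. Letting $\beta\uparrow1$ completes the proof. ∎
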